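# Smooth SE(3) Equivariant Graph Networks Trade Tensor Degree for Tuple Order at a Logarithmic Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Local frames let an equivariant network replace Clebsch–Gordan products by products of scalars. No equivariant frame exists when the particles are collinear, so this replacement is singular there. We determine, up to a constant factor, the worst-case cost of removing high-degree tensors exactly and without that singularity. Cost is measured by the *order* of a network, the number of node indices that its features carry. Aggregation is by sums, and message passing has order two.

We show that every message-passing network with tensors of degree at most $L$, of any depth, is reproduced by a network with tensors of degree at most $\ell$ and order $4\lceil\log_2(L/\ell)\rceil+9$. The simulation is exact on every geometric graph whose particles do not all coincide, and it preserves smoothness there. For $\ell=1$ it uses only scalars and vectors.

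Conversely, for some message-passing networks, order $\Omega(\log(L/\ell))$ is necessary at any width and depth. This bound requires the simulator to be smooth at one collinear input, in which some non-adjacent nodes coincide. It yields tensor networks of polynomial cost on $N$-node graphs whose exact, smooth scalar–vector simulators need features with $N^{\Omega(\log N)}$ entries.

## 1 Introduction

Equivariant graph networks have two main resources besides width and depth. The first is the *degree* of their tensors. TFN (Thomas et al., 2018), Cormorant (Anderson et al., 2019) and MACE (Batatia et al., 2022) pass spherical tensors between nodes and combine them by Clebsch–Gordan products. The second is their *order*: features may be attached to pairs, triples or longer tuples of nodes (Maron et al., 2019). Both resources are expensive, and it is natural to ask how much of one can replace the other.

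Du et al. (2022) gave a way to avoid high degree. Their ClofNet builds orthonormal frames from cross products and expresses tensors in these frames, where tensor products become products of scalars. They note that the frames degenerate when the particles lie on a line, and they exclude this set of measure zero. Outside it, their idea removes any degree at the cost of two extra node indices (Section 3).

The excluded set matters if the model must be smooth, as it must when forces and higher responses are obtained by differentiation. A tensor network with smooth activations is smooth on collinear systems. No choice of frame repairs the degeneration, because rotations about the line fix the input and move every frame. This leaves the question of whether a smooth network of low degree can do everything that a network of high degree does, and at what order.

We answer this question. Let $k^*(L,\ell)$ be the least order at which smooth networks of degree $\ell$ reproduce all smooth message-passing networks of degree $L$, on all geometric graphs whose particles do not all coincide. We prove that, for $1\le\ell\le L$,

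$$k^*(L,\ell)=\Theta\bigl(1+\log(L/\ell)\bigr).$$

The upper bound keeps the first axis of the frame and replaces the other two by a bookkeeping procedure. Its order does not depend on the depth of the simulated network. The lower bound is unconditional and allows the simulator any size and any smooth equivariant nonlinearities. Thus no fixed order makes scalars and vectors sufficient for exact smooth computation on geometric graphs.

We also identify the operation responsible. If hidden tensors are only multiplied by scalars or spherical-harmonic filters, or contracted to scalars, then constant order suffices. The logarithm comes from multiplying two hidden tensors to form a third.

## 2 Preliminaries

An input consists of positions $X=(x_1,\dots,x_N)\in\mathbb R^{N\times3}$ and finitely many scalar attribute arrays $e_{ij}$. The attributes include the adjacency matrix and, on the diagonal, node types. Translations are removed by assuming $\sum_ix_i=0$. The input is *collinear* if all $x_i$ lie on a line, and *collapsed* if all $x_i$ are zero.

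**Tensors.** Let $V_d$ be the space of symmetric traceless tensors of rank $d$, the irreducible representation of SO(3) of degree $d$. Thus $V_0=\mathbb R$ and $V_1=\mathbb R^3$. Let $R_\theta$ be the rotation by $\theta$ about $\mathbf e_3$. The complexification of $V_d$ has a basis $E_{d,m}$, $|m|\le d$, with

$$R_\theta E_{d,m}=e^{-\mathrm im\theta}E_{d,m}.\tag{1}$$

We take $E_{0,0}=1$, $E_{1,0}=\mathbf e_3$ and $E_{1,\pm1}=\mathbf y_\pm/\sqrt2$, where $\mathbf y_\pm=\mathbf e_1\pm\mathrm i\mathbf e_2$.

Write $u\odot u'$ for the orthogonal projection of $u\otimes u'\in V_d\otimes V_{d'}$ onto $V_{d+d'}$. All bilinear maps, including inner products, are extended complex-bilinearly. If $\mathbf y\cdot\mathbf y=0$, then $\mathbf y^{\otimes d}$ is symmetric and traceless, so

$$\mathbf y^{\otimes d}\odot\mathbf y^{\otimes d'}=\mathbf y^{\otimes(d+d')}.\tag{2}$$

**Graph neural networks.** We use an equivariant version of the tensor language of Geerts and Reutter (2022).

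**Definition 2.1.** A *network of order $k\ge2$ and degree $L$* is a finite list of features $u:[N]^k\to V_d$, with $d\le L$. Each feature is obtained in one of four ways.

1. *Input:* $1$, $\delta_{i_1i_2}$, $e_{i_1i_2}$ or $x_{i_1}$.
2. *Linear step* on earlier features: a reindexing $u(i_{\tau(1)},\dots,i_{\tau(k)})$ for any map $\tau:[k]\to[k]$, a sum $\sum_ju(i_1,\dots,i_{k-1},j)$, or a linear combination of two features of equal degree.
3. *Tensor product* of earlier features: $C(u(\mathbf i),u'(\mathbf i))$, with $C$ bilinear and equivariant.
4. *Activation:* a real function $\phi(u_1(\mathbf i),\dots,u_t(\mathbf i))$ of earlier scalar features.

The list does not depend on $N$, and its length is the *size*. The output is a designated scalar or vector feature. In a *generalized* network, an activation may be any equivariant map whose arguments and value have degree at most $L$.

A network is *smooth* (or $C^n$) *at an input* if every activation is $C^\infty$ (or $C^n$) near every argument that it receives on that input.

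All features are equivariant under rotations and permutations. Message-passing models with sum or softmax aggregation have order two. Examples are EGNN (Satorras et al., 2021), TFN, the SE(3)-Transformer (Fuchs et al., 2020), NequIP (Batzner et al., 2022), Cormorant and MACE. Here $L$ counts all intermediate tensors. In a network of degree one, the only tensor products are multiplication by a scalar, the dot product and the cross product.

## 3 Motivation from collinear systems

We first record what frames achieve. The mechanism is known: it combines the scalarization of Du et al. (2022) with weighted frame averaging (Pozdnyakov and Ceriotti, 2023; Dym et al., 2024).

**Soft selection.** Fix a smooth $\kappa\ge0$ with $\kappa(t)=0$ for $t\le1/8$ and $\kappa(t)=1$ for $t\ge1/4$. Let $y_o\ge0$ be scalars, not all zero, and let $\mathbf v_o$ be vectors that are nonzero whenever $y_o>0$. Put $t_o=y_o/\operatorname{mean}(y)$ and

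$$\omega_o=\frac{\kappa(t_o/2)}{\sum_{o'}\kappa(t_{o'}/2)},\qquad \mathbf v_o^\circ=\kappa(t_o)\frac{\mathbf v_o}{\|\mathbf v_o\|},\tag{3}$$

with $\mathbf v_o^\circ=0$ when $\kappa(t_o)=0$. Some $t_o$ is at least $1$, so the weights are defined and sum to one. The vector $\mathbf v_o^\circ$ has unit length whenever $\omega_o>0$. All activations used in (3) are smooth at their arguments. In particular, $(t,z)\mapsto\kappa(t)z^{-1/2}$, extended by zero, is smooth on $\{t<1/8\}\cup\{z>0\}$.

**Away from lines.** On a non-collinear input, let $o$ range over pairs $(i,j)$ and take $y_o=\|x_i\times x_j\|^2$. Normalize $x_i-x_j$ and $x_i\times x_j$ by (3), and take their cross product. This gives the ClofNet frame $(\mathbf a,\mathbf b,\mathbf c)$ for every pair of positive weight. Any network can now be run in these coordinates, averaging with the weights $\omega_o$ before each activation and at the output. Hence degree one and order four reproduce every message-passing network on non-collinear inputs, and smoothness is preserved there.

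**Near a line.** Only the axis $\mathbf a$ survives. Displacements perpendicular to it are complex numbers $z_i$, defined up to a common phase. A tensor network can form $z_1\cdots z_L$ and $\bar z_{L+1}\cdots\bar z_{2L}$ separately and then multiply them. A vector network has to pair each $z$ with a $\bar z$ as it goes. On a graph, the two products are built along two trees of neighbor sums, so the vector network must keep its place in both trees at once. We show that this takes about $\log L$ indices.

## 4 Methodology

Fix $1\le\ell\le L$ and a network $\Phi$ of order $k_0$, degree $L$ and size $S$. The simulator consists of a scalarization block, a stack block and a vectorization block.

**Scalarization block.** On a non-collapsed input, apply (3) with $o\in[N]$, $y_o=\|x_o\|^2$ and $\mathbf v_o=x_o$. All arrays below carry the extra index $o$, which we suppress. Their values matter only when $\omega_o>0$, and then $\mathbf a=x_o^\circ$ is a unit vector.

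For the analysis only, choose a rotation $Q$ with $Q\mathbf e_3=\mathbf a$, and put $\mathbf n=QE_{1,1}$. Then

$$\mathbf n\cdot\mathbf n=0,\qquad \mathbf n\cdot\bar{\mathbf n}=1,\qquad \mathbf a\times\mathbf n=-\mathrm i\mathbf n.$$

Write each feature of $\Phi$ as $u=\sum_mu_m\,QE_{d,m}$, and give the complex array $u_m$ the *charge* $\operatorname{ch}u_m=m$. By (1), a component of charge $m$ of a tensor product is a fixed linear combination of products $u_{m'}u'_{m''}$ with $m'+m''=m$.

So $\Phi$ becomes a list of $s=O(SL^2)$ *registers*. Each is an array $[N]^{k_0}\to\mathbb C$ with a charge in $[-L,L]$, and is one of the following:

- a *source*, meaning a component of an input or the value of an activation;
- a linear step on earlier registers of the same charge;
- an entrywise product of two earlier registers, whose charges add.

An array $z$ of charge $m$ is *small* if $|m|\le\ell$. We say that it is *stored* if the simulator computes the real and imaginary parts of

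$$\hat z=z\,\mathbf n^{\otimes m}\quad(m\ge0),\qquad \hat z=z\,\bar{\mathbf n}^{\otimes|m|}\quad(m<0).\tag{4}$$

These tensors have degree $|m|$. The components of a vector $\mathbf v$ can be stored without knowing $Q$:

$$v_0=\mathbf v\cdot\mathbf a,\qquad \hat v_{\pm1}=\tfrac12\bigl(\mathbf v-v_0\mathbf a\pm\mathrm i\,\mathbf a\times\mathbf v\bigr).\tag{5}$$

**Stack block.** A register that is not small is represented through products of earlier registers, which are never evaluated.

A *stack* is a possibly empty sequence $p=(g_1,\dots,g_t)$ of registers whose charges all have the same sign and satisfy

$$|\operatorname{ch}g_j|>\ell/2,\qquad |\operatorname{ch}g_j|\ge\sum_{j'>j}|\operatorname{ch}g_{j'}|,\qquad \sum_j|\operatorname{ch}g_j|\le L.\tag{6}$$

Put $\operatorname{ch}p=\sum_j\operatorname{ch}g_j$. For a list $\mathbf J=(\mathbf j_1,\dots,\mathbf j_t)$ of $k_0$-tuples, put $p[\mathbf J]=g_1(\mathbf j_1)\cdots g_t(\mathbf j_t)$.

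An *expansion* of a register $g$ is an identity

$$g(\mathbf i)=\sum_p\sum_{\mathbf J}c_{g,p}(\mathbf i,\mathbf J)\,p[\mathbf J]\tag{7}$$

with two properties. Each $p$ is a stack of registers earlier than $g$, with $\operatorname{ch}p$ between $0$ and $\operatorname{ch}g$ inclusive. Each $c_{g,p}$ is a small stored array of charge $\operatorname{ch}g-\operatorname{ch}p$.

A stored register has the trivial expansion, in which $p$ is empty. Algorithm 1 expands a product. It always draws on the stack whose sign keeps the coefficient small.

> **Algorithm 1** Expansion of $g=g'g''$, where $|\operatorname{ch}g'|\ge|\operatorname{ch}g''|$ and $|\operatorname{ch}g'|>\ell/2$
>
> 1. Start with one term, having coefficient $1$, an empty positive stack $p_+$ and an empty negative stack $p_-$.
> 2. Append $g'$ to the stack of its sign.
> 3. If $g''$ is small, multiply it into the coefficient. Otherwise append it to the stack of its sign.
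> 4. Call $p_+$ the *active* stack of a term if its coefficient has negative charge. Otherwise call $p_-$ active.
> 5. While some term has a nonempty active stack, replace the last entry of that stack by its expansion, multiply the coefficients, and collect terms with the same pair of stacks.

**Vectorization block.** Scalar features $u$ and vector features $\mathbf v$ of $\Phi$ are recovered as

$$u=\operatorname{Re}\sum_o\omega_o\,u_0,\qquad \mathbf v=\operatorname{Re}\sum_o\omega_o\,(v_0\mathbf a+\hat v_1+\hat v_{-1}).\tag{8}$$

We apply (8) before each activation and at the output. The activations of $\Phi$ therefore receive their original arguments.

## 5 Theoretical properties of smooth scalarization

**Simulation guarantee.** Condition (6) forces charges to grow geometrically along a stack. This bounds the number of indices at every depth.

**Theorem 5.1.** *Let $1\le\ell\le L$ and $r=\lceil\log_2(L/\ell)\rceil+1$. For every network $\Phi$ of order $k_0$, degree $L$ and size $S$, there is a network $\Phi'$ of degree $\ell$, order $2k_0(r+1)+1$ and size $k_0(2SL)^{O(r)}$ with the following property. For every $N$ and every non-collapsed input on which $\Phi$ is defined, the two outputs are equal, and $\Phi'$ is smooth at that input if $\Phi$ is.*

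Call a network *filter-type* if each of its tensor products has a scalar output, a scalar factor, or a factor $\mathbf v\odot\cdots\odot\mathbf v$ for a vector feature $\mathbf v$. Factors of the last kind are the solid spherical harmonics of $\mathbf v$, and include $\mathbf v$ itself. TFN, NequIP and the SE(3)-Transformer are filter-type.

**Proposition 5.2.** *If $\Phi$ is filter-type, the conclusion of Theorem 5.1 holds with degree one, order $4k_0+1$ and size $k_0(2SL)^{O(1)}$.*

Both statements are proved in Appendix A.1.

**Optimality of the order.** For general networks the logarithm cannot be removed.

**Theorem 5.3.** *There are absolute constants $c,C>0$ such that, for all $k_0\ge2$, $\ell\ge1$ and $L\ge C\ell$, there exist*

- *a graph $G$ with node types,*
- *a collinear, non-collapsed configuration $X^0$ in which adjacent nodes are at distinct points, and*
- *a network of order $k_0$ and degree $L$, without activations and with one graph-level scalar output $f$,*

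*with the following property. Suppose that a generalized network of degree $\ell$ and order $k$ is $C^{2L}$ at $(G,X^0)$, and that its output has the same position derivatives as $f$ at $X^0$ up to order $2L$. Then*

$$k\ \ge\ c\,\min\bigl\{k_0\log_2(L/\ell),\ \sqrt{L\ell}\bigr\}.$$

*For $k_0=2$, the graph has between $L$ and $12L$ nodes, each with at most six neighbors, and the network for $f$ has size $O(L)$.*

The proof is in Appendices A.2 and A.3. The network for $f$ builds two tensors along two different binary trees and contracts them. We differentiate each feature of a competing network with respect to a set of leaves. If the derivative is nonzero, rotation symmetry forces the set to take nearly equally many leaves from both trees. Permutation symmetry forces it to be cut out by few tree edges, up to a few exceptional leaves. We choose the trees so that no set of intermediate size satisfies both conditions. By the chain rule, the competitor then never reaches a large set.

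**Corollary 5.4.** *Let $k^*(L,\ell)$ be the least $k$ with the following property: every network of order two and degree $L$ that is smooth at all non-collapsed inputs agrees on them with a network of order $k$ and degree $\ell$ that is smooth at all of them. There is an absolute $c'>0$ such that, for $1\le\ell\le L$,*

$$c'\bigl(1+\log_2(L/\ell)\bigr)\ \le\ k^*(L,\ell)\ \le\ 4\lceil\log_2(L/\ell)\rceil+9.$$

*Proof.* Apply Theorems 5.1 and 5.3 with $k_0=2$, using $\log_2(L/\ell)\le2\sqrt{L\ell}$. When $L<C\ell$, use $k^*\ge2$. ∎

**Remark.** Theorem 5.3 has four further consequences.

1. Take $\ell=1$ and $k_0=2$. Then $N=\Theta(L)$, and $f$ costs $N^{O(1)}$ arithmetic operations. The features of any smooth scalar–vector network computing $f$ have $N^{\Omega(\log N)}$ entries.
2. The proof exhibits one derivative that is nonzero for $f$ and zero for every competitor of smaller order. So these competitors cannot even approximate $f$ in $C^{2L}$ near $X^0$.
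3. If such a competitor has everywhere real-analytic activations, its output differs from $f$ at almost every configuration on $G$.
4. For large $L$, no smooth filter-type message-passing network, of any degree, computes $f$ near $X^0$. Otherwise Proposition 5.2 would give a simulator of degree one and order nine.

The lower bound does not concern approximation of values alone, or algorithms outside Definition 2.1. Some non-adjacent nodes coincide in $X^0$. The constants are not optimized, so the result is asymptotic in $L/\ell$.

## 6 Related Work

Most expressiveness results concern separation or uniform approximation on point clouds. Dym and Maron (2021) proved universality using unbounded degree, and Villar et al. (2021) expressed equivariant functions through invariant scalars. Pair features give completeness (Delle Rose et al., 2023; Hordan et al., 2024). Dym et al. (2026) showed that message passing with scalars and vectors is already complete. Theorem 5.3 shows that this redundancy of high degree does not extend to exact smooth computation on graphs, at any fixed order.

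Earlier lower bounds on degree treat more restricted settings. Joshi et al. (2023) and Cen et al. (2024) show that low-degree features lose the orientation of symmetric inputs. Hordan et al. (2026) prove that local MACE models of bounded depth and correlation order need high degree for separation. These works also use rotation symmetry to limit the frequencies available to a network. To our knowledge, no earlier bound allows arbitrary depth, arbitrary width and growing tuple order together.

Several of our tools come from earlier work. Reducing SO(3) to SO(2) by choosing an axis is the idea behind eSCN (Passaro and Zitnick, 2023). The stacks use the larger-operand-first principle of Sethi and Ullman (1970), and the coefficients in (7) resemble the gate quotients of Valiant et al. (1983). The graph $G$ uses the parity gadgets of Cai, Fürer and Immerman (1992). Related constructions give lower bounds for permutation-symmetric circuits (Dawar and Wilsenach, 2020; Dwivedi et al., 2026). The usual source of hardness there is a highly connected underlying graph. For $k_0=2$ our underlying graph is a tree, and the hardness comes from combining permutation symmetry with rotation symmetry.

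Xie et al. (2026) accelerate Clebsch–Gordan products using cross products of vector fields on the sphere. Those fields contain high-degree components, so their result addresses a different question.

## 7 Conclusion and Future Work

Frames remove high-degree tensors at constant order as long as collinear systems are excluded. If exactness and smoothness are also required on non-collapsed collinear systems, lowering the degree of message passing from $L$ to $\ell$ takes order $\Theta(1+\log(L/\ell))$ in the worst case. We do not know whether the same upper bound holds at the collapsed configuration, where no axis is available. The leading constant and the corresponding rate for other symmetry groups also remain open.

## A Appendix

### A.1 Proof of the simulation guarantee

**Proof of Theorem 5.1.** All identities below are asserted for indices $o$ with $\omega_o>0$.

*Operations on stored arrays.* Linear steps on arrays of equal charge commute with (4). Now let $z,z'$ be stored, with charges $m,m'$ such that $|m+m'|\le\ell$.

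- If $mm'\ge0$, then $\widehat{zz'}=\hat z\odot\hat z'$ by (2).
- If $mm'<0$, contract all indices of the tensor of smaller rank against the other tensor. The result is $\widehat{zz'}$, because $\mathbf n\cdot\bar{\mathbf n}=1$.

Both operations are equivariant bilinear maps between tensors of degree at most $\ell$. So $zz'$ can be stored in $O(1)$ steps.

*Stacks are short.* By (6), each entry at least doubles the absolute charge of the entries after it. A stack with $t\ge1$ entries therefore satisfies $L>2^{t-1}\ell/2$, and so $t\le r$. In particular there are at most $(s+1)^r$ stacks.

*Induction.* We show, in the order of the register list, that every register has an expansion and that every small register is stored. Small registers are then given the trivial expansion.

Sources are small. Scalar inputs are stored as they are, and positions are stored by (5). The arguments of an activation are earlier registers of charge zero. We recover them by (8) and apply the activation.

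For a linear step on small registers, operate on the stored arrays. For a linear step on other registers, apply that step to the indices $\mathbf i$ of the coefficients in (7), separately for each stack.

It remains to treat a product $g=g'g''$ with $|\operatorname{ch}g'|\ge|\operatorname{ch}g''|$. If $|\operatorname{ch}g'|\le\ell/2$, both factors and the product are small, and we multiply directly. Otherwise we run Algorithm 1. It maintains an identity

$$g(\mathbf i)=\sum_{p_+,p_-}\ \sum_{\mathbf J_+,\mathbf J_-}D_{p_+,p_-}(\mathbf i,\mathbf J_+,\mathbf J_-)\;p_+[\mathbf J_+]\;p_-[\mathbf J_-].\tag{9}$$

Here $p_+$ and $p_-$ are a positive and a negative stack of registers earlier than $g$. The array $D_{p_+,p_-}$ is stored and has charge

$$\rho=\operatorname{ch}g-\operatorname{ch}p_+-\operatorname{ch}p_-\in[-\ell,\ell].$$

Initially there is one term. Its coefficient is a product of Kronecker deltas equating each stack tuple with $\mathbf i$, times $g''(\mathbf i)$ if $g''$ is small. If both factors go on the same stack, then (6) holds because $|\operatorname{ch}g'|\ge|\operatorname{ch}g''|$ and $|\operatorname{ch}g|\le L$.

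Consider a move that replaces the last entry $h$ of an active stack by a stack $p$ from the expansion of $h$. Since $\operatorname{ch}p$ lies between $0$ and $\operatorname{ch}h$, the absolute charge following each retained entry does not increase, and neither does the total. So the new sequence satisfies (6). Its coefficient receives the contribution

$$\sum_{\mathbf j}D_{p_+,p_-}(\mathbf i,\dots,\mathbf j,\dots)\;c_{h,p}(\mathbf j,\mathbf J),\tag{10}$$

where $\mathbf j$ is the tuple of $h$. If $\rho<0$, then $h$ is positive and $\operatorname{ch}c_{h,p}\in[0,\ell]$. If $\rho\ge0$, then $h$ is negative and $\operatorname{ch}c_{h,p}\in[-\ell,0]$. In both cases (10) is small, so it can be stored, and (9) is maintained.

For termination, give the $j$-th register the weight $(r+1)^j$, and give a pair of stacks the total weight of its entries. A move replaces one register by at most $r$ earlier ones, so it strictly lowers the weight. Always expand a term of largest weight among those with a nonempty active stack. Then each pair of stacks is expanded at most once.

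At the end, each term has either $\rho<0$ and $p_+$ empty, or $\rho\ge0$ and $p_-$ empty. So its remaining stack $p$ and its coefficient have charges of the same weak sign, summing to $\operatorname{ch}g$. Thus (9) is an expansion of $g$.

If $g$ is small, each remaining stack has $|\operatorname{ch}p|\le\ell$. By (6) it has at most one entry, and that entry is small and already stored. We can therefore evaluate (9) and store $g$. This completes the induction, and (8) gives the output.

*Order, size and smoothness.* The computation (10) involves the tuples $\mathbf i$ and $\mathbf j$, at most $2r$ tuples for the two new stacks, and the index $o$. This makes $k_0(2r+2)+1$ indices, and no other step uses more. For one product there are at most $(s+1)^{2r}$ pairs of stacks, each expanding into at most $(s+1)^r$ terms. The total size is $O\bigl(k_0s(s+1)^{3r}\bigr)=k_0(2SL)^{O(r)}$.

The only activations are those of (3), which are smooth on non-collapsed inputs, and those of $\Phi$, which receive their original arguments. Values at indices with $\omega_o=0$ undergo only polynomial operations before (8) discards them. ∎

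**Proof of Proposition 5.2.** Take $\ell=1$. The component of charge $m$ of the $d$-fold product $\mathbf v\odot\cdots\odot\mathbf v$ is a linear combination of the monomials $v_1^av_{-1}^bv_0^{d-a-b}$ with $a-b=m$. Multiply a register by such a monomial one factor at a time. This gives a list of $O(SL^4)$ registers with charges in $[-2L,2L]$.

A tensor product with scalar output only multiplies opposite charges. Hence every product register now has a small factor, or two factors of opposite signs. So Algorithm 1 starts with at most one entry on each stack. By induction, all stacks in all expansions have at most one entry. The counts above then apply with $r=1$. ∎

### A.2 Two trees that cannot be cut evenly

**Lemma A.1.** *There is $c_1>0$ such that, for all large $q$, some integer $M\in[2^{q-1},2^q)$ has the following property. If integers $a_j,b_j,\gamma_j$ $(0\le j\le q)$ satisfy*

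$$\sum_j\bigl(|a_j|+|b_j|+|\gamma_j|\bigr)\le2c_1q,\qquad \beta:=\sum_j\gamma_j2^{-j}\in\bigl[\tfrac18,\tfrac78\bigr],$$

*then*

$$\Bigl|\sum_ja_j2^j+\sum_jb_j\,(M\bmod2^j)-\beta M\Bigr|>2^{q/2}.\tag{11}$$

*Proof.* Put $K=\lfloor2c_1q\rfloor$. There are at most $2^K\binom{3q+3+K}{K}$ choices of coefficients. Choose $c_1\le1/100$ so small that this is at most $2^{q/10}$ for large $q$.

Fix one choice. We count the integers $M=\sum_{t<q}M_t2^t$, with $M_t\in\{0,1\}$, for which (11) fails. The expression inside (11) equals

$$\sum_ja_j2^j+\sum_{t<q}M_t\zeta_t,\qquad\text{where}\quad \zeta_t=2^t(B_t-\beta),\quad B_t=\sum_{j>t}b_j.$$

Since $B_t$ is an integer, $|B_t-\beta|\ge1/8$. Therefore

$$|B_{t+1}-\beta|\le(1+8|b_{t+1}|)\,|B_t-\beta|\le16^{|b_{t+1}|}\,|B_t-\beta|.$$

So the integers $\lambda_t=\lfloor\log_2|\zeta_t|\rfloor$ satisfy

$$\lambda_0\le\log_2(K+1),\qquad \lambda_{q-1}\ge q-4,\qquad \lambda_{t+1}\le\lambda_t+1+4|b_{t+1}|.$$

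For large $q$, this sequence crosses the interval $[q/2+3,\,q-4]$ and skips at most $4K$ of its integers. It thus takes at least $q/2-7-4K$ distinct values there. Keeping the more frequent parity, we obtain a set $I$ of at least $q/5$ indices whose values $\lambda_t$ are at least $q/2+3$ and differ pairwise by at least two.

Suppose that two distinct integers differ only in bits indexed by $I$. Let $\lambda$ be the largest $\lambda_t$ among the differing bits. The two values of the expression differ by at least

$$2^\lambda-\bigl(2^{\lambda-1}+2^{\lambda-3}+\cdots\bigr)=2^\lambda/3>2\cdot2^{q/2}.$$

So (11) fails for at most one of the two. Hence it fails for at most $2^{q-|I|}\le2^{4q/5}$ integers.

Over all choices of coefficients, at most $2^{9q/10}$ integers are excluded. For large $q$ this is less than $2^{q-1}$. ∎

**The trees.** We define two rooted binary trees $\mathcal A(t)$ and $\mathcal B(t)$ with $t$ leaves. For $t=1$ both are a single leaf. For $t>1$:

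- the root of $\mathcal A(t)$ has subtrees $\mathcal A(2^j)$ and $\mathcal A(t-2^j)$, where $2^j<t\le2^{j+1}$;
- the root of $\mathcal B(t)$ has subtrees $\mathcal B(\lfloor t/2\rfloor)$ and $\mathcal B(\lceil t/2\rceil)$.

Take $M$ from Lemma A.1. Every subtree of $\mathcal A(M)$ has $2^j$ or $M\bmod2^j$ leaves for some $0\le j\le q$. Every subtree of $\mathcal B(M)$ has $\lfloor M/2^j\rfloor$ or $\lceil M/2^j\rceil$ leaves for some $0\le j\le q$.

Form $\mathcal T_+$ from $\mathcal A(M)$, and $\mathcal T_-$ from $\mathcal B(M)$, by replacing every leaf with a copy of $\mathcal B(\ell)$. Join them under a new root to obtain a tree $\mathcal T$ with $n=2M\ell$ leaves. The *charge* $\operatorname{ch}W$ of a set $W$ of leaves is its number of leaves in $\mathcal T_+$ minus its number in $\mathcal T_-$.

**Lemma A.2.** *For all large $q$ and all $\ell\ge1$ the following holds. Let $F$ be a set of edges of $\mathcal T$ with $|F|+1\le c_1q$. Let $W$ be the set of leaves of $\mathcal T$ in a union of components of $\mathcal T-F$. If $n/5\le|W|\le3n/5$, then $|\operatorname{ch}W|>\ell\,2^{q/2-1}$.*

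*Proof.* Let $n_\pm$ count the leaves of $W$ in $\mathcal T_\pm$. Along a path down from the root of $\mathcal T_\pm$, the indicator of the chosen union changes only at edges of $F$. Summing this telescoping description over the leaves writes $n_\pm$ as a signed sum of the leaf counts of at most $|F|+1$ subtrees.

Discard the terms that come from proper subtrees of a copy of $\mathcal B(\ell)$. In the remaining terms for $\mathcal T_-$, replace each rounded value of $M/2^j$ by $M/2^j$. Each term changes by at most $\ell$. We obtain

$$|n_+/\ell-\alpha|\le c_1q,\qquad |n_-/\ell-\beta M|\le c_1q,$$

where $\alpha=\sum_ja_j2^j+\sum_jb_j(M\bmod2^j)$ and $\beta=\sum_j\gamma_j2^{-j}$. The absolute values of these integer coefficients sum to at most $2c_1q$.

Suppose that $|n_+-n_-|\le\ell2^{q/2-1}$. Then $|\alpha-\beta M|\le2c_1q+2^{q/2-1}\le2^{q/2}$. Moreover $n_++n_-=|W|$, so $\beta=|W|/n+o(1)$ as $q\to\infty$, uniformly in $\ell$. Hence $\beta\in[1/8,7/8]$ for large $q$, which contradicts (11). ∎

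### A.3 Proof of the lower bound

**Proof of Theorem 5.3.** Put $q=\lfloor\log_2(L/\ell)\rfloor$ and $w=\lfloor k_0/2\rfloor$. Choosing $C$ large makes $q$ as large as needed below. Let $\mathcal T$ be the tree above. It satisfies $M\ell<L$ and $L/2<n<2L$.

**The graph.** Form a graph $H$ from $\mathcal T$ by taking $w$ copies of each internal vertex and one copy of each leaf. Join two copies whenever the original vertices are adjacent.

A node of $G$ *over* a vertex of $H$ is an assignment of signs $\pm1$ to the edges of $H$ at that vertex. Over a copy of an internal vertex, we require the product of the signs to be $1$. Over a leaf the product is unrestricted, and we call it $\operatorname{sgn}(i)$. Nodes over adjacent vertices are joined if they give their common edge the same sign. The type of a node $i$ is the vertex $\pi(i)$ below it. The attributes are the adjacency matrix $e_{ij}$ and the indicators of the types.

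Choose distinct heights $z_v$ for the vertices of $H$, with $\sum_iz_{\pi(i)}=0$. Given a vector $\xi_v\perp\mathbf e_3$ for each leaf $v$, define $X(\xi)$ by

$$x_i=\begin{cases}z_v\mathbf e_3+\operatorname{sgn}(i)\,\xi_v&\text{if }\pi(i)=v\text{ is a leaf},\\ z_{\pi(i)}\mathbf e_3&\text{otherwise.}\end{cases}$$

Half of the nodes over each leaf have each sign, so $X(\xi)$ is centered. Put $X^0=X(0)$.

For a leaf $v$ of $\mathcal T_\pm$, let $\partial_v$ be the derivative in $\xi_v$ along the complex direction $\mathbf y_\pm$. For a set $U$ of leaves, let $\partial_U$ denote $\prod_{v\in U}\partial_v$ evaluated at $\xi=0$. Write $\partial_{\rm all}$ when $U$ consists of all $n$ leaves.

**The target network.** Say that $\mathbf j\in[N]^w$ lies over an internal vertex $v$ of $\mathcal T$ if each $j_t$ lies over the $t$-th copy of $v$. This condition is a product of type indicators. Put $A(\mathbf i,\mathbf j)=\prod_{t,t'}e_{i_tj_{t'}}$, where $\mathbf j$ may also be a single node. For $\mathbf i\in[N]^w$ and each non-root vertex $v$ of $\mathcal T$, define

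$$\mu^v(\mathbf i)=\begin{cases}\displaystyle\sum_{j\text{ over }v}A(\mathbf i,j)\,(x_j-x_{i_1})&\text{if $v$ is a leaf},\\[3mm] \displaystyle\sum_{\mathbf j\text{ over }v}A(\mathbf i,\mathbf j)\;\mu^{v'}(\mathbf j)\odot\mu^{v''}(\mathbf j)&\text{if $v$ has children }v',v''.\end{cases}$$

With $v_\pm$ the roots of $\mathcal T_\pm$, put

$$f=\sum_{\mathbf j\text{ over the root}}\bigl\langle\mu^{v_+}(\mathbf j),\,\mu^{v_-}(\mathbf j)\bigr\rangle.$$

This network uses $2w\le k_0$ indices, has degree at most $M\ell<L$, and has no activations. For $k_0=2$ it is ordinary message passing of size $O(L)$. In that case $N=6n-6\in[L,12L]$, and each node has at most six neighbors.

Expanding $f$ gives one term for each compatible choice of a node over every vertex of $H$. Such a choice is an assignment of signs to all edges of $H$ with product $1$ at every copy of an internal vertex. At least one exists. In each of them, the leaf signs multiply to $1$: the product over all vertices of $H$ counts each edge sign twice.

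Each term is multilinear in $n$ vectors of the form $\text{constant}\pm\xi_v$, where the signs are the leaf signs. By (2), its contribution to $\partial_{\rm all}f$ is

$$\bigl\langle\mathbf y_+^{\otimes n/2},\,\mathbf y_-^{\otimes n/2}\bigr\rangle=2^{n/2}.$$

Therefore

$$\partial_{\rm all}f\ne0.\tag{12}$$

**The competing network.** Let $\Psi$ be a generalized network of degree $\ell$ and order $k$ that is $C^{2L}$ at $(G,X^0)$. Assume that

$$3k/w+1\le c_1q\qquad\text{and}\qquad k\le\ell\,2^{q/2-3}.\tag{13}$$

We show that $\partial_{\rm all}$ annihilates every feature of $\Psi$. Each entry $u(\mathbf i)$ is a $C^n$ function of $\xi$ near zero. We use two symmetries.

*(a) Rotations.* Applying $R_\theta$ to every $\xi_v$ rotates the whole input, so $u(\mathbf i)(R_\theta\xi)=R_\theta\,u(\mathbf i)(\xi)$. Differentiating gives

$$R_\theta\,\partial_Uu(\mathbf i)=e^{-\mathrm i\theta\operatorname{ch}U}\,\partial_Uu(\mathbf i).$$

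By (1), $\partial_Uu(\mathbf i)\ne0$ implies $|\operatorname{ch}U|\le\ell$.

*(b) Permutations.* Fix $\mathbf i\in[N]^k$ and let $Z=\{\pi(i_1),\dots,\pi(i_k)\}$. At most $k/w$ internal vertices of $\mathcal T$ have all their copies in $Z$. Let $F$ be the set of tree edges at these vertices, so that $|F|+1\le c_1q$ by (13). Let $P$ be the set of leaves in $Z$, so that $|P|\le k$. A *block* is the set of leaves outside $P$ in one component of $\mathcal T-F$, provided this set is nonempty. There are at most $c_1q$ blocks.

Let $v\ne v'$ lie in the same block. Every internal vertex on the tree path between them has a copy outside $Z$. So $H$ contains a path from $v$ to $v'$ that avoids $Z$ and meets no other leaf.

Flip the signs on the edges of this path, in every node of $G$. This defines a type-preserving automorphism of $G$ that fixes $i_1,\dots,i_k$. Its effect on the positions is to negate $\xi_v$ and $\xi_{v'}$. By permutation equivariance, $u(\mathbf i)$ is unchanged by this negation. Hence $\partial_Uu(\mathbf i)=0$ if $U$ contains exactly one of $v$ and $v'$.

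Thus $\partial_Uu(\mathbf i)\ne0$ implies that $U\setminus P$ is a union of blocks.

**Induction over the features.** We claim that $\partial_Uu(\mathbf i)=0$ for every feature $u$, every tuple $\mathbf i$ and every $U$ with $|U|\ge n/4$.

Inputs are affine in $\xi$, so they satisfy the claim. Linear steps preserve it. Every other feature has the form $u(\mathbf i)=\phi(\mathbf u(\mathbf i))$, where $\mathbf u$ is a list of earlier features. The chain rule gives

$$\partial_Uu(\mathbf i)=\sum_{\{U_1,\dots,U_t\}}D^t\phi\,\bigl[\partial_{U_1}\mathbf u(\mathbf i),\dots,\partial_{U_t}\mathbf u(\mathbf i)\bigr],$$

where the sum is over partitions of $U$ into nonempty parts.

Suppose that $|U|\ge n/4$ and that some term is nonzero. By induction, each of its parts has fewer than $n/4$ leaves. Adding parts one at a time, we find a union $U'$ of parts with $n/4\le|U'|<n/2$.

Apply (a) and (b) to the parts, all at the same tuple $\mathbf i$. At most $c_1q$ parts contain a block, and each of these has absolute charge at most $\ell$. The other parts are disjoint subsets of $P$. Hence $|\operatorname{ch}U'|\le c_1q\ell+k$.

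Let $W$ consist of the leaves of those components of $\mathcal T-F$ whose block lies in $U'$. Then $W$ and $U'$ differ only within $P$. By (13), for large $q$,

$$|\operatorname{ch}W|\le c_1q\ell+2k\le\ell\,2^{q/2-1}.$$

Also $k\le n/20$, because $n\ge2^q\ell$. So $n/5\le|W|\le3n/5$. This contradicts Lemma A.2 and proves the claim.

**Conclusion.** Under (13), the output of $\Psi$ is annihilated by $\partial_{\rm all}$, which is a derivative of order $n<2L$. By (12), a network that matches $f$ to order $2L$ must violate (13). Hence

$$k>\frac{w(c_1q-1)}3\qquad\text{or}\qquad k>\ell\,2^{q/2-3}\ge\frac{\sqrt{L\ell}}{12}.$$

We have $w\ge k_0/3$. For large $C$ we also have $c_1q\ge2$ and $q\ge\frac12\log_2(L/\ell)$. The theorem follows with $c=c_1/36$. ∎
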